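# Learning smooth stochastic differential equations from log-signatures of fixed degree over windows of any length

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-signature layer cuts a stream into windows and keeps finitely many iterated integrals of each. Its approximation guarantees need the windows to shrink or the degree to grow. We show that neither is needed to learn the equation that generated the stream. Consider a Brownian stochastic differential equation (SDE) on $\mathbb R^m$, or on an $m$-dimensional submanifold of $\mathbb R^d$, whose coefficients are smooth with bounded derivatives. For any window length, the expected signature of degree $4m+2$ of the time-augmented solution, known for starting points in an open set, determines the generator on that set. No ellipticity, Hörmander condition, reversibility or ergodicity is assumed.

The generator is the unique solution of an explicit linear system. If enough derivatives of the coefficients obey a common bound and the starting points of $n$ windows cover the region of interest, this system yields an estimator with uniform error $O(n^{-1/2+\varepsilon})$. If the increments of the driver are also recorded, the vector fields and the solution map in that region are learnt at the same rate. For elliptic equations on $\mathbb R^d$, the laws of the degree-three log-signature from all starting points already determine the generator. Degree two can fail for degenerate equations, and without the time channel no fixed degree suffices.

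## 1 Introduction

Recurrent networks and differential equations describe the effect of a stream on a state in closely related ways. The basic stochastic model is

$$dY_t=V_0(Y_t)\,dt+\sum_{j=1}^qV_j(Y_t)\circ dW^j_t,\tag{1}$$

where $W$ is a Brownian motion. Liao, Lyons, Yang and Ni [13] proposed to learn such equations with the Logsig-RNN, which replaces a stream by its truncated log-signatures over a coarse partition. Their universality theorem sends the mesh to zero. Their experiments, however, succeed with as few as four windows, and they argue that coarse log-signatures retain information which down-sampling discards.

This raises a question that approximation theory does not answer. Once the degree and the window length $\tau$ are fixed, most of each sample path is lost. Is the *equation* lost too?

Under down-sampling it can be. A rotation through a whole turn per window is invisible at the sampling times, so no amount of data reveals it. This is called aliasing. One might expect any fixed degree to be defeated in the same way by sufficiently fast or degenerate dynamics. We prove that this does not happen for smooth equations. The result has four features.

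1. **Any window length.** The degree $4m+2$ depends only on the dimension $m$ of the state space. It does not depend on $\tau$, on the size of the vector fields or on the ambient dimension.
2. **Degenerate noise.** The diffusion matrix may have any rank, and the rank may vary. Ordinary differential equations are included.
3. **Locality.** Windows starting in an open set determine the equation there, however far the paths travel.
4. **Linearity.** The unknown coefficients satisfy linear equations whose data are conditional expectations of signature coordinates.

The contributions of the paper, all under the smoothness condition in Assumption 2.1, are:

1. to prove that the expected signature of degree $4m+2$ of $(t,Y_t)$, as a function of the starting point, identifies the generator (Theorem 4.1);
2. to prove stability with Hölder exponent arbitrarily close to one, uniformly over equations with a common bound on finitely many derivatives (Theorem 4.2);
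3. to learn the generator on such classes at rate $n^{-1/2+\varepsilon}$ wherever the starting points are well spread, and the solution map too if the driver's increments are recorded (Theorem 4.3, Corollary 4.1);
4. to show that the law of the degree-three log-signature suffices for elliptic equations on $\mathbb R^d$ (Theorem 4.4), and that the general result needs both the time channel and a degree above two (Section 5).

Our data include log-signatures of the *response* $Y$, whereas the SDE problem in [13] records only its terminal value. Example 5.2 shows that terminal values cannot identify (1), even together with the whole driving path.

### 1.1 Related Work

#### 1.1.1 Learning SDEs

Gobet, Hoffmann and Reiß [8] found the nonparametric rates for scalar reflected diffusions sampled at a fixed interval. Nickl [18] treated reversible reflected diffusions with an unknown scalar diffusivity in higher dimensions, and Alberti et al. [1] obtained polynomial rates for that model on general smooth convex domains. These works use only sampled positions, and they rely on ellipticity and self-adjoint spectral theory. We use a richer summary of each window and need neither property.

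Papavasiliou and Ladroue [19] estimate parametric rough differential equations by matching truncated expected signatures. Theorem 4.1 gives nonparametric identifiability for this kind of matching, for Brownian drivers and varying starting points.

#### 1.1.2 Rough path theory in machine learning

Windowed log-signatures also underlie neural rough differential equations [17]. Ferrucci, Perrée and Lyons [6] optimise the storage needed to solve linear equations along a given path. In their optimum, both the degree and the number of windows diverge as the tolerance decreases. Horvath et al. [11] study the statistical rates of signature regression. Chevyrev and Lyons [4] show that, under a growth condition, the *untruncated* expected signature determines the law of the signature. Our result says that for smooth diffusions finitely many levels suffice, if they are known from every starting point.

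#### 1.1.3 Aliasing in time series

Aliasing of linear systems was analysed by Phillips [20] and by Hansen and Sargent [9]. Hansen and Scheinkman [10] derived moment conditions that are linear in the generator. Duffie and Glynn [5] exploit random sampling times, which give access to a resolvent on arbitrary test functions. Our windows are deterministic, and only finitely many polynomial test functions are available.

#### 1.1.4 Origins of the method

Lemma 2.2 is an integrated backward equation, in the spirit of [5, 10] and of the expected signature PDE of Lyons and Ni [14]. Bal and Uhlmann [2] recover an elliptic operator from derivatives of sufficiently many solutions, under a rank condition. The new point here is that, for the functions supplied by the log-signature, such a rank condition holds automatically on a dense open set. We prove it by a dimension count modelled on the growth proof of the Ore condition [15].

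## 2 The Log-Signature of a Window

### 2.1 The class of equations

Let $\mathcal M\subset\mathbb R^d$ be a known smooth embedded submanifold of dimension $m\ge1$, without boundary and closed as a subset. The case $\mathcal M=\mathbb R^d$ is allowed.

**Assumption 2.1.** The fields $V_0,\dots,V_q$, with $q\ge0$, are smooth on $\mathbb R^d$ and tangent to $\mathcal M$. The fields $V_1,\dots,V_q$ and the Itô drift $V_0+\frac12\sum_{j\ge1}(\nabla V_j)V_j$ have bounded derivatives of every order $\ge1$.

The generator of (1) on $\mathcal M$ is $L=V_0+\frac12\sum_{j\ge1}V_j^2$. Write $P_tf(y)=\mathbb E_yf(Y_t)$. Let $\mathcal V(s,R)$ be the class of systems satisfying Assumption 2.1 for which the Itô drift and $V_1,\dots,V_q$ have values at the origin, and derivatives of orders $1,\dots,s+1$, bounded by $R$.

We use two standard facts about stochastic flows [12].

- For a polynomial $f$, the function $P_tf(y)$ is smooth in $(t,y)$ and $\partial_tP_tf=LP_tf$.
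- Each moment of $Y_t$ and of its derivatives in $y$ up to order $s$ is bounded uniformly over $\mathcal V(s,R)$, $t\le\tau$ and $y$ in a bounded set.

Near any point of $\mathcal M$, some $m$ of the $d$ coordinates form a chart $x=(x_1,\dots,x_m)$. A *coordinate ball* $B$ is a closed ball in such a chart. An *operator* means $D=\alpha:\nabla^2+\beta\cdot\nabla$ with $\alpha$ symmetric, and its norms are those of its coefficients.

We write $\|g\|_s$ for the largest uniform norm on $B$ of a derivative of $g$ of order at most $s$. Derivatives of top order are taken almost everywhere, so that $\{\|g\|_s\le R\}$ is compact in the uniform norm for $s\ge1$. We often use the interpolation inequality

$$\|g\|_r\le C\|g\|_0^{1-r/s}\|g\|_s^{r/s},\qquad 0\le r\le s.\tag{2}$$

### 2.2 The log-signature

Fix any $\tau>0$. Throughout the paper,

$$k=4m,\qquad M=k+2.$$

**Definition 2.1.** Put $Y^0_t=t$. For a word $i_1\dots i_r$ in the letters $0,\dots,d$, let

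$$S_t^{i_1\dots i_r}=\int_{0<t_1<\dots<t_r<t}\circ\, dY^{i_1}_{t_1}\cdots\circ dY^{i_r}_{t_r}.$$

The *signature* $S_M$ of the window is the collection of the $S_\tau^{i_1\dots i_r}$ with $r\le M$. The *log-signature* $l_M$ is its logarithm in the truncated tensor algebra. The *expected signature* is the function $\Phi_V(y)=\mathbb E_yS_M$.

The objects $S_M$ and $l_M$ are polynomial functions of each other. Hence the law of $l_M$ under $\mathbb P_y$ determines $\Phi_V(y)$.

### 2.3 Properties of the log-signature

For a polynomial $f$ of degree at most $k$, set

$$u_f(y)=\mathbb E_y\Big[\frac1\tau\int_0^\tau f(Y_t)\,dt\Big],\quad v_f(y)=\mathbb E_y\Big[-\frac1\tau\int_0^\tau(\tau-t)f(Y_t)\,dt\Big],\quad w_f(y)=\mathbb E_y\big[f(Y_\tau)\big].$$

We call the three random variables in brackets the *window moments* of $f$.

**Lemma 2.1.** *The window moments of $f$ are linear functions of $S_M$, with coefficients polynomial in $y=Y_0$.*

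*Proof.* By the chain rule, $\prod_{a=1}^r(Y^{i_a}_t-y^{i_a})$ is the sum of $S_t^{i_{\pi(1)}\dots i_{\pi(r)}}$ over all permutations $\pi$. Appending the letter $0$ to a word integrates its coordinate in time. Appending it twice integrates with the weight $\tau-t$. Now expand $f$ about $y$. ∎

**Lemma 2.2 (Window equations).** *On $\mathcal M$,*

$$Lu_f=\frac{w_f-f}{\tau},\qquad Lv_f=f-u_f.\tag{3}$$

*Proof.* Integrate $LP_tf=\partial_tP_tf$ over $[0,\tau]$ against the weights $1$ and $\tau-t$. In the second case, integration by parts gives $\int_0^\tau(\tau-t)\partial_tP_tf\,dt=-\tau f+\tau u_f$. ∎

Everything in (3) other than $L$ is determined by $\Phi_V$. At each point, (3) is therefore a finite linear system for the coefficients of $L$. For small $\tau$ we have $u_f\approx f$, and the system clearly has full rank. The difficulty is to handle arbitrary $\tau$ and $V$.

## 3 The Logsig Estimator

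### 3.1 The data

We observe $n$ windows. From the $i$th we keep the starting point $y_i$, the log-signature of degree $M$ and, if available, the increment $\Delta W_i$ of the driver.

We assume that there is a filtration $(\mathcal F_i)$ such that $y_i$ is $\mathcal F_{i-1}$-measurable and the $i$th window is $\mathcal F_i$-measurable. That window solves (1) from $y_i$ with a Brownian motion independent of $\mathcal F_{i-1}$. This covers both independent experiments and consecutive windows of a single stream.

Let $K\subset U\subset\mathcal M$, with $K$ compact and $U$ open and relatively compact. Fix $\varepsilon\in(0,\frac12)$ and put $\kappa=\varepsilon/(8m)$.

**Definition 3.1 (Coverage).** $\Omega_n$ is the event that every Euclidean ball of radius $n^{-\kappa}$ centred in $U$ contains at least $n^{1-\varepsilon/4}$ of the points $y_1,\dots,y_n$.

Coverage can be checked from the data. It takes the place of a mixing assumption.

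### 3.2 The estimator

Put $\omega^0_i=1$ and $L^0=L$. For $j\ge1$, put $\omega_i^j=\exp(\Delta W_i^j-\tau/2)$ and $L^j=L+V_j$. By Girsanov's theorem, the window moments multiplied by $\omega^j_i$ have conditional means $u_f^j(y_i),v_f^j(y_i),w_f^j(y_i)$, where these functions belong to the equation with generator $L^j$.

Choose finitely many coordinate balls $B\subset U$ such that the interiors of smaller concentric balls $B'$ cover $K$. On each $B$, let $f$ range over the monomials of degree at most $k$ in the chart coordinates. Given $s$ and $R$, let $R_1$ bound the $\|\cdot\|_s$ norms of all $u_f^j,v_f^j,w_f^j,L^j$ over $\mathcal V(s,R)$. Such a bound exists by Section 2.1.

**Model 3.1 (Logsig estimator).** For each $B$ and $j$:

- Regress each weighted window moment, by least squares over the windows with $y_i\in B$, on the polynomials of degree at most $\nu_n=\lfloor n^{\kappa/3}\rfloor$ in the chart coordinates of $y_i$.
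- Replace each fit by a uniformly nearest function in $\{\|g\|_s\le R_1\}$. Call the results $\hat u_f^j,\hat v_f^j,\hat w_f^j$.
- Insert these functions in (3). Let $\hat L^j$ minimise the largest uniform norm of the residuals among operators with $\|\hat L^j\|_s\le R_1$.

Put $\hat L=\hat L^0$. Let $\hat V_j$ be the first-order part of $\hat L^j-\hat L$ for $j\ge1$, and let $\hat V_0$ be the first-order part of $\hat L-\frac12\sum_{j\ge1}\hat V_j^2$. Combine the local estimates with a fixed partition of unity subordinate to the balls $B'$.

Each of the three steps is a convex problem. Minimisers are chosen measurably. The estimate $\hat L$ does not use the driver.

## 4 Identification and Learning

The proofs of the results in this section are in the appendix.

**Theorem 4.1 (Identification).** *Let $V$ and $V'$ satisfy Assumption 2.1 on the same $\mathcal M$, with generators $L$ and $L'$. Let $\tau>0$ be arbitrary, $M=4m+2$, and $U\subset\mathcal M$ open.*

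1. *If $\Phi_V=\Phi_{V'}$ on $U$, then $L=L'$ on $U$.*
2. *At every point of a dense open subset of $\mathcal M$, the coefficients of $L$ are the only solution of the linear system (3).*
3. *If $(W_\tau,l_M)$ has the same law for $V$ and $V'$ from every $y\in U$, then $V_j=V_j'$ on $U$ for $j=0,\dots,q$.*

Taking $U=\mathcal M$, the first $4m+2$ levels of the expected signature over one window length determine the law of the process. They therefore determine all higher levels over all window lengths.

**Theorem 4.2 (Uniform stability).** *Fix $\tau$, $K\subset U$ and $\varepsilon$ as in Section 3, and an integer $\ell\ge0$. There is $s=s(m,\ell,\varepsilon)$ such that for every $R$ there is $C$ with*

$$\|L-L'\|_{C^\ell(K)}\le C\,\sup_U|\Phi_V-\Phi_{V'}|^{1-\varepsilon}\qquad\text{for all }V,V'\in\mathcal V(s,R).$$

**Theorem 4.3 (Learning rate).** *Fix $\tau,K,U,\varepsilon,\ell$ as above. There is $s=s(m,\ell,\varepsilon)$ such that for every $R$ there is $C$ for which Model 3.1 satisfies*

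$$\sup_{V\in\mathcal V(s,R)}\mathbb E\Big[\mathbf 1_{\Omega_n}\Big(\|\hat L-L\|_{C^\ell(K)}+\sum_{j=0}^q\|\hat V_j-V_j\|_{C^\ell(K)}\Big)\Big]\le Cn^{-1/2+\varepsilon}.$$

*If the driver's increments are not recorded, the bound holds for the first term. The indicator may be omitted if the $y_i$ are independent with a fixed common density that is bounded below near $\overline U$.*

**Remark 4.1.** No estimator based on $Y$ alone can have a uniform exponent above $\frac12$. Take $dY=\theta\,dt+dW$ with $\theta\in\{0,n^{-1/2}\}$. Even if $Y$ is observed completely on all $n$ windows, the Kullback–Leibler divergence between the two laws is $\tau/2$. The two-point testing bound gives a risk of at least $cn^{-1/2}$.

Let $I_V(y,X)$ be the terminal value of the rough differential equation $dY=\sum_{j=0}^qV_j(Y)\,dX^j$ started at $y$. This is the solution map that [13] sets out to learn.

**Corollary 4.1 (Learning the solution map).** *Fix $\tau,K,U,\varepsilon$ as above, $p\ge1$ and $\rho>0$, and suppose the driver's increments are recorded. For $s$ large enough and every $R$, there is an estimator $\hat V$ such that, uniformly over $\mathcal V(s,R)$,*

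$$\mathbb E\Big[\mathbf 1_{\Omega_n}\sup_{y,X}|I_{\hat V}(y,X)-I_V(y,X)|\Big]\le Cn^{-1/2+\varepsilon}.$$

*The supremum runs over starting points $y$ and geometric $p$-rough paths $X$ of $p$-variation at most $\rho$ for which the true solution stays in $K$.*

Thus training on Brownian windows of one length predicts the response to inputs of other lengths and other roughness.

Under ellipticity, using the whole law of the log-signature makes the degree independent of the dimension.

**Theorem 4.4 (Degree three for elliptic equations).** *Let $\mathcal M=\mathbb R^d$ and $\tau>0$. Let $V,V'$ satisfy Assumption 2.1, with diffusion matrices positive definite at every point. If the degree-three log-signature of $(t,Y_t)$ over $[0,\tau]$ has the same law for both systems from every $y\in\mathbb R^d$, then $L=L'$.*

## 5 Examples

**Example 5.1 (Down-sampling fails).** Let $J$ be the rotation of $\mathbb R^2$ through a right angle, and let $dY=(-Y+\omega JY)\,dt+dW$. Then $Y_\tau$ is Gaussian with mean $e^{-\tau}e^{\omega\tau J}y$ and covariance $\frac12(1-e^{-2\tau})I$. Degree one determines $\omega$ only modulo $2\pi/\tau$.

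**Example 5.2 (The time channel and a degree above two are needed).** For every $r\ge2$ there is a smooth embedded loop $\gamma:\mathbb R/2\pi\mathbb Z\to\mathbb R^3$ whose signature vanishes in levels $1,\dots,r$. We construct it as a Lissajous knot [3]. Take primes $n_1,n_2,n_3$ with $n_{i+1}>rn_i$, and put

$$\gamma_\varphi(\theta)=\big(\cos(n_i\theta+\varphi_i)\big)_{i=1}^3.$$

Suppose levels $1,\dots,h-1$ vanish for every $\varphi$, where $h\le r$. Level $h$ is a trigonometric polynomial in $\varphi$, with frequencies $a\in\mathbb Z^3$ satisfying $\sum|a_i|\le h$. Shifting $\varphi$ in the direction $(n_1,n_2,n_3)$ moves the base point. This conjugates the signature and so leaves level $h$ unchanged. Only frequencies with $\sum a_in_i=0$ can therefore occur, and the growth of the $n_i$ forces $a=0$. Hence level $h$ is independent of $\varphi$. It vanishes at $\varphi=0$, where the loop retraces itself.

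Now choose $\varphi$ with $\varphi_i/n_i-\varphi_j/n_j\notin\pi\mathbb Q$ for $i\ne j$. The $i$th coordinates at $\theta$ and $\theta'$ agree only if $n_i(\theta-\theta')$ or $n_i(\theta+\theta')+2\varphi_i$ lies in $2\pi\mathbb Z$. For $\theta\ne\theta'$, each alternative holds for at most one $i$, so $\gamma=\gamma_\varphi$ is injective. The $i$th derivative vanishes exactly when the second alternative holds with $\theta'=\theta$, so $\gamma'\neq0$.

On this curve consider, for $j=1,2$, the processes

$$Y_t=\gamma(\theta_0+\sigma W_t+2\pi jt/\tau).$$

They solve two different equations, whose vector fields extend to compactly supported fields on $\mathbb R^3$. By the chain rule, the signature of $Y$ without time is that of $\gamma$ from $\theta_0$ to $\theta_0+\sigma W_\tau+2\pi j$. Up to degree $r$ it does not depend on $j$, for any realisation of $W$. So no fixed degree suffices without the time channel.

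When $\sigma=0$, the integral $\int_0^\tau Y_t\,dt$ is also independent of $j$. The time-augmented log-signatures of degree two then coincide as well.

**Example 5.3 (Degenerate equations).** Theorem 4.1 covers the Langevin system $dx=v\,dt$, $dv=F(x,v)\,dt+dW$ for any smooth $F$ with bounded derivatives. It also covers the test equation $dY=(-\pi Y+\sin\pi t)\,dt+Y\circ dW$ of [13], once the clock is added to the state and the windows start at varying times.

| Summary of each window | Identifies the generator under Assumption 2.1? |
|---|---|
| Degree 1 | No, even for elliptic linear equations |
| Any fixed degree, without time | No, already for $m=1$ |
| Degree 2, with time | No, already for $m=1$ without noise |
| Degree 3, with time | Yes for elliptic equations on $\mathbb R^d$ |
| Degree $4m+2$, with time | Yes |

## 6 Conclusion

A log-signature layer of degree $4m+2$, with a time channel and the starting point of each window, retains the whole generator of a smooth SDE, however coarse the partition. For sufficiently smooth coefficients and well-spread starting points, the generator can be learnt at nearly the parametric rate.

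The least degree for which Theorem 4.1(1) holds on all $m$-dimensional state spaces lies between $3$ and $4m+2$. We do not know whether it must grow with $m$. We have not optimised the constants or the number of derivatives required, and we make no claim about the numerical efficiency of Model 3.1.

# Appendix

## A Proof of the Identification Theorem

The idea is as follows. If two generators solve (3), their difference $D$ annihilates every $u_f$ and $v_f$. The second equation in (3) reads

$$f=u_f+Lv_f.\tag{4}$$

So every polynomial of degree at most $k$ lies in $\ker D+L(\ker D)$. But the solutions of a nontrivial differential equation depend only on functions of $m-1$ variables. Two copies of this solution space have too few Taylor coefficients to produce all such polynomials.

### A.1 Auxiliary Lemmas

Fix a coordinate ball $B$ and an interior point $x_0$. Let $J^j$ be the space of polynomials of degree at most $j$ in $x-x_0$, with the Euclidean norm on coefficients. Its dimension is $N_j=\binom{j+m}{m}$. Let $T_jg\in J^j$ be the Taylor polynomial of $g$ at $x_0$.

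For $j\le k$, an operator $D$ with $C^k$ coefficients induces a linear map

$$D_j:J^{j+2}\to J^j,\qquad D_jT_{j+2}g=T_j(Dg).$$

For $\Lambda\ge1$, call $D$ *$\Lambda$-regular at $x_0$* if the derivatives of its coefficients of orders $0,\dots,k$ at $x_0$ are bounded by $\Lambda$, and one of the following holds:

- $|\alpha(x_0)|\ge1$, in which case put $r=2$;
- $\alpha\equiv0$ near $x_0$ and $|\beta(x_0)|\ge1$, in which case put $r=1$.

**Lemma A.1.** *If $D$ is $\Lambda$-regular at $x_0$ and $j\le k$, then $D_j$ has a right inverse of norm at most $C\Lambda^k$, where $C=C(m)$.*

*Proof.* Let $D^\circ$ be the part of $D$ of order $r$, with its coefficients frozen at $x_0$. It maps homogeneous polynomials of degree $i+r$ to those of degree $i$. Use the inner product in which the monomials $(x-x_0)^a$ are orthogonal with squared norm $a!$. The adjoint of $D^\circ$ is then multiplication by its symbol, which is injective. Hence $D^\circ$ is onto in each degree.

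By compactness of the set of symbols of norm one, and by scaling, there is $E:J^j\to J^{j+r}\subset J^{j+2}$ with $D^\circ E=I$ and $\|E\|\le C$. It raises the degree of each homogeneous polynomial by $r$.

Put $Q=D_jE-I$, so that $\|Q\|\le C\Lambda$. Each term of $D-D^\circ$ either has order less than $r$ or has a coefficient vanishing at $x_0$. Thus $Q$ raises the order of vanishing by at least one, and $Q^{j+1}=0$. The required right inverse is $E\sum_{i=0}^j(-Q)^i$. ∎

**Lemma A.2.** *For $k=4m$, we have $(N_k-N_{k-2})+(N_{k+2}-N_k)<N_k$.*

*Proof.* We have

$$\frac{N_{k+2}}{N_k}=\frac{(5m+1)(5m+2)}{(4m+1)(4m+2)}<\frac{25}{16},\qquad\frac{N_{k-2}}{N_k}=\frac45\cdot\frac{4m-1}{5m-1}\ge\frac35,$$

and $\frac{25}{16}-\frac35<1$. ∎

**Lemma A.3.** *Let $L$ have $C^k$ coefficients with $\|L\|_k\le R$. Suppose that functions $u_f,v_f\in C^{k+2}$ satisfy (4) near $x_0$, for every monomial $f$ in $x$ of degree at most $k$. If $D$ is $\Lambda$-regular at $x_0$, then*

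$$\eta_0:=\max_f\big(|T_k(Du_f)|+|T_k(Dv_f)|\big)\ge c\Lambda^{-k},$$

*where $c>0$ depends only on $m$, $B$ and $R$.*

*Proof.* Consider the subspace

$$H=\ker D_{k-2}+L_k(\ker D_k)\subset J^k.$$

By Lemma A.1, the two kernels have dimensions $N_k-N_{k-2}$ and $N_{k+2}-N_k$. By Lemma A.2, $H$ is a proper subspace.

The monomials $f$ form a basis of $J^k$, and the change to the basis $(x-x_0)^a$ is bounded uniformly over $x_0\in B$. Testing against a unit vector orthogonal to $H$ gives a monomial with $\operatorname{dist}(f,H)\ge c_0(m,B)>0$.

On the other hand, the right inverses of Lemma A.1 give, for every $f$,

$$\operatorname{dist}(T_ku_f,\ker D_{k-2})+\operatorname{dist}(T_{k+2}v_f,\ker D_k)\le C\Lambda^k\eta_0.$$

By (4), $f=T_ku_f+L_kT_{k+2}v_f$. Hence $\operatorname{dist}(f,H)\le C(1+R)\Lambda^k\eta_0$, and the claim follows. ∎

### A.2 Proof of Theorem 4.1

We first show that *a smooth operator $D$ which annihilates all $u_f$ and $v_f$ on an open set vanishes there*. If $\alpha(x_0)\ne0$ at some point, a constant multiple of $D$ is $\Lambda$-regular at $x_0$ for some $\Lambda$. This contradicts Lemma A.3, so $\alpha\equiv0$. The same argument with $r=1$ then gives $\beta\equiv0$.

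(1) By Lemma 2.1, the two systems have the same $u_f,v_f,w_f$ on $U$. By (3), $L-L'$ annihilates every $u_f$ and $v_f$ there. Hence $L=L'$ on $U$.

(2) In a chart, consider the linear map $(\alpha,\beta)\mapsto(Du_f(x),Dv_f(x))_f$. It depends smoothly on $x$, so the set where it is injective is open. Suppose this set misses a nonempty open set $O$. Near a point where the rank is maximal over $O$, the rank is constant and the kernels form a smooth bundle of positive rank. A nonzero local section of this bundle contradicts the first paragraph.

(3) The joint law determines the weighted expectations $u_f^j,v_f^j,w_f^j$ of Section 3.2. The argument for (1), applied to the systems with drifts $V_0+V_j$ and $V_0'+V_j'$, gives $L+V_j=L'+V_j'$ on $U$. Since $L=L'$, we obtain $V_j=V_j'$ for $j\ge1$, and then $V_0=V_0'$. ∎

## B Proofs of Stability and of the Learning Rate

Throughout this section $B$ is a coordinate ball, $f$ ranges over the chart monomials of degree at most $k$, and $s\ge k+3$.

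### B.1 Auxiliary Lemmas

**Lemma B.1.** *Let $\epsilon\in(0,1)$ and let $s$ be large enough in terms of $m$ and $\epsilon$. Suppose $L,u_f,v_f$ satisfy (4) on $B$ and have $\|\cdot\|_s$ norms at most $R$. Every operator $D$ that vanishes near $\partial B$ and has $\|D\|_s\le1$ satisfies*

$$\|D\|_0^{1+\epsilon}\le C\eta,\qquad\eta:=\max_f\big(\|Du_f\|_k+\|Dv_f\|_k\big),$$

*with $C=C(m,B,R,s,\epsilon)$.*

*Proof.* Put $\theta=k/s$, $A_2=\|\alpha\|_0$, $A_1=\|\beta\|_0$ and $A=\max(A_1,A_2)$. We may assume $0<A\le1$. By (2),

$$\|\alpha\|_k\le CA_2^{1-\theta},\qquad\|\beta\|_k\le CA_1^{1-\theta}.$$

If $A_2>0$, then $D/A_2$ is $\Lambda$-regular at a maximum point of $|\alpha|$, with $\Lambda=CA^{1-\theta}/A_2$. Lemma A.3 gives

$$A_2^{k+1}\le C\eta A^{k(1-\theta)}.\tag{5}$$

If $A_1>0$, then $\beta\cdot\nabla/A_1$ is $\Lambda$-regular at a maximum point of $|\beta|$, with $\Lambda=CA_1^{-\theta}$. Since $\beta\cdot\nabla=D-\alpha:\nabla^2$, the same lemma gives

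$$A_1^{1+k\theta}\le C\big(\eta+A_2^{1-\theta}\big).\tag{6}$$

Both inequalities are trivial when their left sides vanish.

Write $\eta=zA^{1+\epsilon}$. We must bound $z$ from below, and may assume $z\le1$. By (5),

$$A_2\le Cz^{1/(k+1)}A^{\lambda},\qquad\lambda=1+\frac{\epsilon-k\theta}{k+1}.$$

Take $s$ so large that $\lambda(1-\theta)\ge1+k\theta$. This implies $\lambda>1$ and $\epsilon>k\theta$. Then (6) gives

$$A_1^{1+k\theta}\le Cz^{(1-\theta)/(k+1)}A^{1+k\theta}.$$

Both $A_1$ and $A_2$ are therefore at most $Cz^\mu A$, where $\mu=(1-\theta)/((k+1)(1+k\theta))>0$. Hence $1\le Cz^\mu$. ∎

**Lemma B.2.** *Let $B'$ be a smaller ball concentric with $B$, let $\epsilon\in(0,1)$, and let $s$ be large enough in terms of $m,\ell,\epsilon$. Consider two families $(L,u_f,v_f,w_f)$ and $(L',u_f',v_f',w_f')$ with $\|\cdot\|_s$ norms at most $R$. Suppose that, uniformly on $B$:*

- *the first family satisfies (3) exactly;*
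- *the second satisfies (3) with error at most $\delta$;*
- *$|u_f-u_f'|$, $|v_f-v_f'|$ and $|w_f-w_f'|$ are at most $\delta$.*

*Then $\|L-L'\|_{C^\ell(B')}\le C\delta^{1-\epsilon}$.*

*Proof.* We may assume $\delta\le1$. By (2), $\|u_f-u_f'\|_2\le C\delta^{1-2/s}$. The identity

$$(L-L')u_f=(Lu_f-L'u_f')+L'(u_f'-u_f)$$

and (3) show that $\|(L-L')u_f\|_0\le C\delta^{1-2/s}$. The same holds for $v_f$. These functions are bounded in $\|\cdot\|_{s-2}$, so by (2) their $\|\cdot\|_k$ norms are at most $C\delta^{1-(k+2)/s}$.

Let $\chi$ be a smooth cutoff equal to one on $B'$ and zero near $\partial B$. Apply Lemma B.1, with $\epsilon/2$, to a fixed small multiple of $\chi(L-L')$. One more use of (2) gives

$$\|L-L'\|_{C^\ell(B')}\le C\delta^{(1-(k+2)/s)(1-\ell/s)/(1+\epsilon/2)}.$$

The exponent exceeds $1-\epsilon$ for large $s$. ∎

### B.2 Proof of Theorem 4.2

By Lemma 2.1, the functions $u_f,v_f,w_f$ of the two systems differ on $U$ by at most $C\sup_U|\Phi_V-\Phi_{V'}|$. Both families satisfy (3) and have norms at most $R_1$. Apply Lemma B.2 on each ball of the finite cover chosen in Section 3.2. ∎

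### B.3 Proof of Theorem 4.3

The estimators are bounded, so we may assume that $n$ is large. Fix $B$ and $j$.

*The regression step.* Let $u$ be one of $u_f^j,v_f^j,w_f^j$. Write the corresponding response as $u(y_i)+\zeta_i$. The variables $\mathbf 1_B(y_i)\zeta_i$ are martingale differences, with conditional variances bounded uniformly over $\mathcal V(s,R)$. All sums below run over the $i$ with $y_i\in B$.

Let $\mathcal P$ be the space of polynomials of degree at most $\nu_n$ on $B$. Markov's polynomial inequality gives $\|\nabla g\|_0\le C\nu_n^2\|g\|_0$ for $g\in\mathcal P$, and $\nu_n^2n^{-\kappa}\to0$. So $|g|\ge\frac12\|g\|_0$ on a chart ball of radius $n^{-\kappa}$ lying inside $B$, near a maximum point of $|g|$.

For large $n$, the points of $\mathcal M$ within Euclidean distance $n^{-\kappa}$ of the centre lie in that chart ball. Hence, on $\Omega_n$,

$$\frac1n\sum g(y_i)^2\ge\tfrac14n^{-\varepsilon/4}\|g\|_0^2\qquad\text{for all }g\in\mathcal P.\tag{7}$$

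Define

$$\Xi=\sup_{g\in\mathcal P,\ \|g\|_0\le1}\Big|\frac1n\sum g(y_i)\zeta_i\Big|.$$

By Auerbach's lemma, $\mathcal P$ has a basis of unit vectors in which every element of the unit ball has coefficients of modulus at most one. Orthogonality of martingale differences, applied to each basis vector, gives

$$\mathbb E\,\Xi\le Cn^{-1/2}\dim\mathcal P\le Cn^{-1/2+\varepsilon/24}.$$

By Jackson's theorem there is $u^*\in\mathcal P$ with $\|u-u^*\|_0\le C\nu_n^{-s}$. This is at most $Cn^{-1/2}$ once $s\ge3/(2\kappa)$. Let $\tilde u$ be the least squares fit and put $g=\tilde u-u^*$. The normal equations give

$$\frac1n\sum g(y_i)^2=\frac1n\sum g(y_i)\big(\zeta_i+(u-u^*)(y_i)\big)\le\|g\|_0\big(\Xi+Cn^{-1/2}\big).$$

Together with (7), this yields $\mathbb E[\mathbf 1_{\Omega_n}\|\tilde u-u\|_0]\le Cn^{-1/2+\varepsilon/2}$.

Since $\|u\|_s\le R_1$, the second step of Model 3.1 at most doubles the error. Let $e_n\le2R_1$ be the largest uniform error among the finitely many functions $\hat u_f^j,\hat v_f^j,\hat w_f^j$. Then

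$$\mathbb E[\mathbf 1_{\Omega_n}e_n]\le Cn^{-1/2+\varepsilon/2}.\tag{8}$$

*The linear system.* By (2), the true operator $L^j$ solves the estimated system with residual at most $Ce_n^{1-2/s}$. So does the minimiser $\hat L^j$. Lemma B.2, with $\epsilon=\varepsilon/2$ and $\ell+1$ in place of $\ell$, gives

$$\|\hat L^j-L^j\|_{C^{\ell+1}(B')}\le Ce_n^{(1-2/s)(1-\varepsilon/2)}.$$

For large $s$ we have $(\frac12-\frac\varepsilon2)(1-\frac2s)(1-\frac\varepsilon2)\ge\frac12-\varepsilon$. By (8) and Jensen's inequality, the expected error on $\Omega_n$ is at most $Cn^{-1/2+\varepsilon}$. The formulas for $\hat V_j$ lose at most one derivative, and the partition of unity costs only a constant.

*Independent starting points.* A ball of radius $\frac12n^{-\kappa}$ centred in $U$ contains on average at least $cn^{1-\varepsilon/8}$ starting points. Chernoff's bound, applied to a $\frac12n^{-\kappa}$-net of $U$, shows that $\mathbb P(\Omega_n^c)$ decays faster than any power of $n$. The errors are bounded, so the indicator can be removed. ∎

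### B.4 Proof of Corollary 4.1

Apply Theorem 4.3 with $\ell=\lfloor p\rfloor+2$ on a compact neighbourhood $K'\subset U$ of $K$. Multiply both $V$ and $\hat V$ by a smooth cutoff that is supported in $K'$ and equals one near $K$. Extend both to $\mathbb R^d$ through a fixed tubular neighbourhood. True solutions that stay in $K$ are unchanged.

Both systems now have deterministic $C^\ell$ bounds. For $\gamma>p$, on bounded sets of $\mathrm{Lip}^\gamma$ fields and of geometric $p$-rough paths, solutions depend Lipschitz continuously on the fields in the $\mathrm{Lip}^{\gamma-1}$ norm [7, Theorem 10.26]. The supremum in the corollary is therefore at most $C\sum_j\|\hat V_j-V_j\|_{C^\ell(K')}$. ∎

## C Proof of Theorem 4.4

The idea is to reweight the paths so that they stay near one point, and then to use the harmonic approximation of semiclassical analysis [21].

Write $L=a:\nabla^2+b\cdot\nabla$, and similarly for $L'$. Fix $c\in\mathbb R^d$ and $h\in(0,1)$, and put $Q(y)=h^{-4}|y-c|^2$. On $C_0(\mathbb R^d)$ define

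$$G_tg(y)=\mathbb E_y\Big[g(Y_t)\exp\Big(-\int_0^tQ(Y_r)\,dr\Big)\Big].$$

By the proof of Lemma 2.1, $Y_\tau$ and $\int_0^\tau Q(Y_r)\,dr$ are functions of $y$ and the degree-three log-signature. Hence $G_\tau=G_\tau'$.

*A common eigenfunction.* Linear growth of the coefficients gives $\mathbb P_y(\sup_{t\le\delta}|Y_t-y|>|y|/2)\le C\delta$ for $|y|\ge1$ and small $\delta$. It follows that $G_\tau1(y)\to0$ as $|y|\to\infty$. Together with interior parabolic estimates, this makes $G_\tau$ compact. By ellipticity, it maps nonzero nonnegative functions to strictly positive ones.

A compact irreducible positive operator on a Banach lattice has positive spectral radius, and this is a simple eigenvalue with a positive eigenvector [16, §4.2]. Write the eigenvalue of $G_\tau$ as $e^{-E\tau}$, with $E\ge0$, and let $\phi>0$ be the eigenfunction. Each $G_t$ commutes with $G_\tau$, so $G_t\phi=e^{-Et}\phi$. The same holds for $G_t'$. Thus $\phi$ is smooth and

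$$(L-Q+E)\phi=(L'-Q+E)\phi=0.\tag{9}$$

*Rescaling.* Put $\Psi_h(x)=\phi(c+hx)/\max\phi$ and $E_h=h^2E$. Then $\mathcal L_h\Psi_h=-E_h\Psi_h$, where

$$\mathcal L_h=a(c+hx):\nabla^2+h\,b(c+hx)\cdot\nabla-|x|^2.$$

We claim that $E_h$ is bounded. On the unit ball let $z=1-|x|^2$ and $\psi=z^2$. Ellipticity gives

$$\mathcal L_h\psi\ge c_1(1-z)-C_1z\ge-C_2\psi,$$

with constants independent of $h$. The ratio $\psi/\Psi_h$ attains a positive maximum $\lambda$ at an interior point $x_0$. The function $\lambda\Psi_h-\psi$ is nonnegative on the ball and vanishes at $x_0$. Therefore

$$0\le\mathcal L_h(\lambda\Psi_h-\psi)(x_0)\le(C_2-E_h)\psi(x_0),$$

and $E_h\le C_2$. At a maximum point of $\Psi_h$, the equation gives $|x|^2\le E_h\le C_2$.

*The limit.* By interior Schauder estimates, along a sequence $h\to0$ we have $E_h\to E_0$ and $\Psi_h\to\Psi$ in $C^2_{\rm loc}$. The limit satisfies $0\le\Psi\le1$, $\max\Psi=1$ and

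$$\big(-a(c):\nabla^2+|x|^2\big)\Psi=E_0\Psi.$$

Expanding the tempered distribution $\Psi$ in Hermite functions shows that it is an $L^2$ eigenfunction of this oscillator. Being nonnegative, it is not orthogonal to the ground state. So it is the ground state:

$$\Psi(x)=\exp\big(-\tfrac12\,x\cdot a(c)^{-1/2}x\big).$$

By (9), the same formula holds with $a'(c)$. Hence $a(c)=a'(c)$, and this is true for every $c$.

Subtracting the two equations in (9) now gives $(b-b')(c+hx)\cdot\nabla\Psi_h(x)=0$. In the limit, $(b-b')(c)\cdot\nabla\Psi\equiv0$. Hence $b(c)=b'(c)$. ∎
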